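# The Limits of Extrapolation: an Exact Radius for Every Shift Scope

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2024) give two guarantees for recovering the invariant variable of a single out-of-support sample. A dense shift is tolerated up to latent distance $D/(2J)$, where $D$ separates the classes and $J$ bounds the Jacobian. A $d$-dimensional shift that influences only $d$ of the $n$ pixels is tolerated at any distance. We determine how far these guarantees can be improved. If the shift influences at most $k>d$ pixels at a time, the optimal distance on every source distribution is exactly $D_k/(2J)$, where $D_k$ is the class separation in the $k$-support norm. Thus the dense constant is optimal, one additional pixel makes the sparse radius finite, and sparsity then gains at most a factor $\sqrt{n/k}$. The result extends to general families of pixel masks and characterizes when extrapolation is unlimited. With $r$ bounded derivatives, the radius is governed by an $\ell_{1/r}$ geometry, and the largest gain at a fixed ratio $D/J$ has order $(n/k)^{1-1/(2r)}$. Not knowing $k$ costs a factor of order $(n/k)^{1/4}$ in the worst case. The lower bounds come from a construction of smooth invertible generators that reproduce any given source exactly.

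## 1 Introduction

Extrapolation asks for the label of a sample that lies outside the training support. Kong et al. [1] study it in a latent-variable model $x=g(c,s)$. The invariant variable $c$ determines the label, the changing variable $s\in\mathbb R^d$ leaves its source support at test time, and $x\in\mathbb R^n$ is observed. A shift has a *severity*, the distance from $s$ to the source support, and a *scope*, the number of pixels that $s$ influences.

Their two theorems treat the ends of the range of scopes. For scope $n$ they allow severity $D/(2J)$. For scope $d$, the smallest value compatible with invertibility, they allow any severity. Their experiments suggest a gradual trade-off in between, but they prove no lower bound. It is therefore natural to ask whether the dense constant can be raised, whether unlimited extrapolation survives a moderate scope such as a moving patch, and whether further smoothness helps.

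We answer these questions for each source distribution individually. The main difficulty is the lower bound. It requires two generators that agree on the source and produce the same target from different classes. Each must be invertible on the whole latent space and must obey the scope and derivative bounds at every point. We obtain them by drawing a thin tube out of a class manifold and steering it through a sequence of coordinate subspaces.

We make three contributions.

- **An exact radius.** We compute the optimal severity under a Jacobian bound for general families of masks (Theorem 4.2). Whether it is finite depends on which masks overlap in at least $d$ pixels.
- **The value of smoothness.** With $r$ bounded derivatives, we determine the radius up to constants depending only on $r$ (Theorem 4.4).
- **The price of an unknown scope.** No rule is optimal for all scopes on all sources. We determine the worst-case loss, including its leading constant (Theorem 4.5).

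## 2 Related Work

**Extrapolation.** The closest work is [1]. We use its model, and the achievability half of Theorem 4.2 refines its integration of the Jacobian along a segment. Other guarantees restrict the form of the generator [2, 3] or assume additive latent shifts [4]. Pfister and Bühlmann [5] bound a regression function off its support through its derivatives. We know of no earlier matching lower bound for the model of [1], and of no characterization of intermediate scopes.

**Identification from Jacobian structure.** Brady et al. [6] and Matthes et al. [7] identify latent blocks from the support of the Jacobian. These arguments compare two parametrizations of a common manifold. In our problem, two models can have different manifolds off the source support.

**Tools from other areas.** The norms below are the overlapping group norm of Jacob et al. [8] and the $k$-support norm of Argyriou et al. [9]. Convexifying a sparse velocity constraint is a familiar idea in control; see Pouchol et al. [10]. That idea concerns a single trajectory, whereas we must embed a $d$-manifold, which is the source of our overlap condition. Our tube is a constrained version of the finger move of geometric topology [11], and we borrow a block decomposition from compressed sensing [12]. Conflicts between robustness in different norms were shown in [13, 14]; Theorem 4.5 is a sharp result of that kind for shift scopes.

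## 3 Extrapolation and Its Radius

The invariant variable takes values in a finite set $\mathcal C$ of at least two classes. The learner knows the source distribution $P$ of $(x,c)$ and sees one target. Let $I(c,s)$ be the set of nonzero rows of the Jacobian $\partial_s g(c,s)$.

A *mask family* $\mathcal F$ consists of subsets of $[n]$ of size at least $d$, none containing another. *Scope $k$* means the family of all $k$-element subsets. We write $\mathbb R^F$ for the vectors supported in $F$, and unmarked norms are Euclidean.

**Assumption 3.1** (The model class $\mathcal M_r(\mathcal F,J)$).

1. [Invertibility]: $g:\mathcal C\times\mathbb R^d\to\mathbb R^n$ is a $C^\infty$ embedding.
2. [Support]: The source law of $(c,s)$ has support $\mathcal C\times S$ and a continuous density there. The set $S$ is compact and convex with nonempty interior.
3. [Derivatives]: $\|\partial_w^jg(c,s)\|\le J$ for all $(c,s)$, all unit $w\in\mathbb R^d$, and $1\le j\le r$.
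4. [Scope]: Every $I(c,s)$ is contained in a member of $\mathcal F$.

**Discussion on the conditions.** The case $r=1$, $k=n$ is the dense setting of [1], with a convex support and with $g$ recorded at the values that $c$ takes. The case $k=d$ is their pixel-count condition. Conditions 3 and 4 apply off the source support too. The dense-shift proof in [1] uses the Jacobian bound there, and Section 5 shows that the scope bound is also needed there. The set $S$ is part of the unknown model.

We always assume that some model in the class generates $P$. Write $M_c=g(c,S)$, $\partial M_c=g(c,\partial S)$ and $\mathcal X=\bigcup_cM_c$.

**Definition 3.2** (Extrapolation radius). A rule $\hat c:\mathbb R^n\setminus\mathcal X\to\mathcal C$ is *correct up to $R$* if $\hat c(g(c,s))=c$ for every model in $\mathcal M_r(\mathcal F,J)$ that generates $P$, every $c$, and every $s$ with $0<\operatorname{dist}(s,S)<R$. The radius $R_r$ is the supremum of the $R\ge0$ for which such a rule exists.

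For $x\notin\mathcal X$, let $\rho_c(x)$ be the infimum of $\operatorname{dist}(s,S)$ over all these models and all $s$ with $g(c,s)=x$. A rule correct up to $R$ exists exactly when no target has $\rho_c(x)<R$ for two classes. Hence

$$R_r=\min_{c\ne c'}\ \inf_{x\notin\mathcal X}\ \max\{\rho_c(x),\rho_{c'}(x)\}.\tag{1}$$

## 4 Sharp Limits for Extrapolation

### 4.1 First-order Conditions

**Understanding the problem.** A scope bound limits the pixels that change at one time. If the mask can move, changes accumulate over many masks. Invertibility resists such movement, since at least $d$ pixels must stay active while one mask is exchanged for another.

**Our approach.** Call two masks *adjacent* if they share at least $d$ pixels. This graph records the only obstruction to moving the mask.

**Lemma 4.1.** For each $c$, all masks that contain some $I(c,s)$ belong to one connected component $\mathcal F_c$. Both $\mathcal F_c$ and $\partial M_c$ are determined by $P$.

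**Additional notations.** Let $V_c$ be the union of the masks in $\mathcal F_c$, and put

$$\|v\|_c=\inf\Big\{\sum_{F\in\mathcal F_c}\|v_F\|:\ v=\sum_{F\in\mathcal F_c}v_F,\ v_F\in\mathbb R^F\Big\},\qquad \delta_c(x)=\min_{p\in\partial M_c}\|x-p\|_c .$$

The function $\|\cdot\|_c$ is a norm on $\mathbb R^{V_c}$ and is infinite elsewhere. So $\delta_c$ is finite exactly on the affine space $\mathcal A_c=M_c+\mathbb R^{V_c}$. The set of *gaps* between classes is
$$\Gamma=\{p-q:\ p\in\partial M_c,\ q\in\partial M_{c'},\ c\ne c'\}.$$

**Theorem 4.2** (The exact radius). Let $r=1$. Then $\rho_c(x)\ge\delta_c(x)/J$ for all $c$ and all $x\notin\mathcal X$. If $|V_c|\ge d+2$ for every $c$, then

$$\rho_c(x)=\frac{\delta_c(x)}J,\qquad R_1=\frac1J\min_{c\ne c'}\ \inf_{x\notin\mathcal X}\ \max\{\delta_c(x),\delta_{c'}(x)\}.$$

In that case, for every $R>R_1$, two models generating $P$ produce the same target from different classes at severity below $R$. They have the same latent source law and the same generator on its support. Any randomized rule therefore errs with probability at least $1/2$ in one of them, even if it is given this shared information.

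**Proof sketch.** Integrating the Jacobian from the nearest source point gives the inequality. Conversely, we arrange a decomposition of $x-p$ into a simple polygon that avoids all class manifolds. We then push a small flat disc of the class manifold along each edge. At each vertex, the disc is rotated into the $d$ pixels shared with the next mask. Shrinking the disc makes the cost of these rotations arbitrarily small. Appendices A1 and A2 give the details.

For scope $k>d$ the mask graph is connected, and $\|\cdot\|_c$ is the $k$-support norm $\|\cdot\|_{(k)}$. Its dual is the Euclidean norm of the $k$ entries of largest magnitude [9]. It therefore decreases with $k$ and satisfies

$$\max\{\|v\|,\ \|v\|_1/\sqrt k\}\le\|v\|_{(k)}\le\sqrt{n/k}\,\|v\|.\tag{2}$$

Put $D_k=\min_{v\in\Gamma}\|v\|_{(k)}$. Then $D=D_n$ is the smallest of the class distances used in [1].

**Corollary 4.3.**

(a) Let $n\ge d+2$ and $d<k\le n$. On every source of scope $k$,
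$$R_1=\frac{D_k}{2J},\qquad D\le D_k\le\sqrt{n/k}\,D .$$

(b) For any mask family and any $r$, we have $R_r=\infty$ if $\mathcal A_c\cap\mathcal A_{c'}\subseteq\mathcal X$ for all $c\ne c'$. If every $|V_c|\ge d+2$, this condition is also necessary.

With $k=n$, part (a) shows that the radius $D/(2J)$ cannot be improved on any source. With $k=d$, every mask is isolated. Part (b) then gives an infinite radius whenever each pair of classes differs at a pixel outside both of their masks. With $k=d+1$, the radius is finite on every source.

### 4.2 Higher-order Conditions

**Understanding the problem.** The extremal generators above switch masks quickly. Bounds on higher derivatives force each pixel to spend time starting and stopping, so many faint changes become more expensive than a few large ones.

**Our approach.** We measure this cost by

$$\Phi(v)=\|v\|+k^{-1/2}\|v\|_1+k^{\frac1{2r}-1}\sum_{i=1}^n|v_i|^{1/r},\qquad \Phi^*=\min_{v\in\Gamma}\Phi(v/J).$$

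The function $\Phi$ is even and subadditive.

**Theorem 4.4** (The radius under higher smoothness). Let $n\ge d+2$, $d<k\le n$ and $r\ge1$. On every source of scope $k$,

$$\frac{\Phi^*-2}{8}\le R_r\le C_r(1+\Phi^*),$$

where $C_r$ depends only on $r$. The left bound is attained by choosing the class whose boundary contains a minimizer $p$ of $\Phi((x-p)/J)$.

If a gap $v$ of length $D$ is spread evenly over $m\ge k$ pixels, then

$$\Phi(v/J)\asymp\Big(\frac mk\Big)^{1/2}\frac DJ+\Big(\frac mk\Big)^{1-\frac1{2r}}\Big(\frac DJ\Big)^{1/r}.$$

By Hölder's inequality, no gap of that length does better than the case $m=n$. At fixed $D/J$, smoothness thus raises the gain from sparsity from $\sqrt{n/k}$ toward $n/k$. No finite $r$ restores unlimited extrapolation.

**Proof sketch.** Along the segment to the target, the fractions of time $T_i$ for which the pixels are active sum to at most $k$. If $T_i<1$, pixel $i$ moves by at most $T_i^{r-1/2}$ times the $L^2$ norm of its $r$-th derivative. Hölder's inequality then gives the $\ell_{1/r}$ bound. For the converse, we apply the tube construction to blocks of $k$ pixels sorted by magnitude. See Appendix A3.

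### 4.3 Implications for Practical Algorithms

**The minimal-change objective.** The dense-shift estimator of [1] fits the source and explains the target with the least off-support distance. Theorem 4.2 evaluates this objective over $\mathcal M_1(\mathcal F,J)$: its value for class $c$ is $\delta_c(x)/J$. The objective is therefore optimal, and it reduces to finding the nearest class boundary in a known norm. For scope $k$, that norm can be evaluated in $O(n\log n)$ time [9].

**Unknown scope.** The right norm depends on $k$, and the source does not reveal the scope off its support. Write $R(l)=D_l/(2J)$ for the optimal radius at scope $l$.

**Theorem 4.5** (The price of adaptation). Let $r=1$ and $d<k\le m:=n-d-1$.

(a) On every source of scope $k$, a single rule is correct up to $\dfrac{2R(l)}{1+(n/k)^{1/4}}$ for every scope $l\in\{k,\dots,n\}$.

(b) If $\alpha,\beta>0$ and $\alpha\beta>4\sqrt{k/m}$, there is a source of scope $k$ on which no rule is correct both up to $\alpha R(k)$ for scope $k$ and up to $\beta R(n)$ for scope $n$.

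The best fraction of the optimal radii that can be guaranteed simultaneously is thus $(2+o(1))(k/n)^{1/4}$ as $n/k\to\infty$. The proof is in Appendix A4.

## 5 Synthetic Examples

**A continuous invariant variable.** This example has a fixed source and well-conditioned generators. Let $k>d$, $m=q(k-d)$, $n=d+2m$ and $S=[-1,0]^d$. Split the unit vector $e=m^{-1/2}(1,\dots,1)\in\mathbb R^m$ into blocks $e_1,\dots,e_q$ of $k-d$ pixels each. Fix a smooth $\chi$ equal to $0$ below $1/3$ and to $1$ above $2/3$. For $c\in\mathbb R$, put

$$\gamma(t)=\sum_{j=1}^q\chi\big(q^{1/(2r)}t-j+1\big)e_j,$$
$$g^+(c,s)=(s,\ ce+\gamma(s_1),\ ce),\qquad g^-(c,s)=(s,\ ce,\ ce-\gamma(s_1)).$$

Only one block moves at a time, so the scope is $k$. Since $\|e_j\|=q^{-1/2}$, the first $r$ derivatives are bounded in terms of $r$ alone. Both maps have linear left inverses of norm one, and they agree for $s\in S$. Yet

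$$g^+(0,s^*)=g^-(1,s^*)\qquad\text{at } s^*=\big(q^{1-1/(2r)},0,\dots,0\big).$$

For $k\ge2d$, this reproduces the rate of Theorem 4.4.

For $k=d+1$, both generators satisfy every sparse-shift condition of [1] other than sparse influence. The pixels influenced only by $c$ include a full copy of $ce$, so they determine $c$. Their Jacobian rows are equal and nonzero, so mechanistic dependence holds, with ranks $1<1+1$. The pixel count in that theorem therefore cannot be raised by even one. Moreover, $|I|=d$ both on the source and at $s^*$, so the count must also be imposed between them.

**Backgrounds and patches.** If $\mathcal F$ consists of one background mask, of any size, the radius is infinite whenever the classes have distinct foregrounds. Now let $\mathcal F$ consist of all $w\times w$ squares in an image whose sides exceed $w$. Neighboring squares share $w(w-1)$ pixels. If $d\le w(w-1)$, the mask graph is connected, and Corollary 4.3(b) makes the radius finite on every source. A small movable patch can thus be worse than a large fixed background.

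## 6 Conclusion and Limitations

We determined the trade-off between scope, severity and smoothness in the model of [1]. Both its dense-shift constant and its sparse-shift pixel count are best possible, and explicit distances between the class boundaries govern all scopes in between.

**Limitations.** The theorems concern finitely many classes, convex latent supports and a known source distribution. They give only one-sided bounds when $|V_c|\le d+1$, and bounds up to constants when $r\ge2$. The general construction dilates the latent source and gives no uniform Lipschitz bound for $g^{-1}$. Neither quantity is restricted in [1]. Section 5 shows that the rates persist when both are controlled and $k\ge2d$, but we do not determine the exact radius in that setting. We also do not treat the alternative disjoint-influence condition of [1] for continuous $c$.

# Appendix

## A1 The Construction

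Throughout this section, fix a class $c$ with $|V_c|\ge d+2$. A *decomposition* of a vector is a finite sum equal to it, each term of which is supported in a mask of $\mathcal F_c$.

### A1.1 Choosing a route

**Lemma A1.** Let $N$ be a finite union of compact smooth $d$-submanifolds of $\mathbb R^n$, possibly with boundary. Suppose that near $x_0$ it coincides with $x_0+E_0$, where $\dim E_0=d$ and $E_0\subseteq\mathbb R^F$ for some $F\in\mathcal F_c$. Let $x\notin N$, and let $x-x_0=\sum_iw_i$ be a decomposition. Let $\omega$ be continuous and nondecreasing with $\omega(0)=0$, and let $\varepsilon>0$.

Then there is a polygon $x_0,\dots,x_L=x$, with steps $v_j=x_j-x_{j-1}$, such that:

(a) $\sum_j\omega(\|v_j\|)<\sum_i\omega(\|w_i\|)+\varepsilon$;

(b) the polygon is simple and meets $N$ only at $x_0$;

(c) with $H_0=E_0$, there are masks $F_j\in\mathcal F_c$ and subspaces $E_j,H_j$, for $1\le j\le L$, satisfying
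$$\dim E_j=d,\qquad E_{j-1}+E_j+\mathbb Rv_j\subseteq H_j\subseteq\mathbb R^{F_j},\qquad v_j\notin H_{j-1}.$$

*Proof.* **Step 1: a walk through the masks.** Put $\Delta=x-x_0\ne0$. At each pixel $l$, replace $w_{i,l}$ by $\Delta_l|w_{i,l}|/\sum_{i'}|w_{i',l}|$, reading $0/0$ as $0$. This preserves the sum and increases no absolute value. For a sign vector $\xi\in\{\pm1\}^n$ with all $\xi_l\Delta_l\ge0$, we now have $\langle\xi,w_i\rangle\ge0$ and $\langle\xi,\Delta\rangle>0$.

Choose a walk $F_1=F,F_2,\dots,F_L$ in $\mathcal F_c$ whose consecutive masks are distinct and adjacent. If $\mathcal F_c$ has only one mask, repeat it instead. Make the walk long enough that both its head $j\le L_0$ and its tail $j>L_0$ visit every mask, and that each $w_i$ has its own index $j\in\{2,\dots,L_0\}$ with $w_i\in\mathbb R^{F_j}$. Since no mask contains another and $|V_c|\ge d+2$,

$$|F_1|\ge d+1,\qquad |F_1\cup F_2|\ge d+2 .$$

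Let $\mathcal V$ be the affine space of tuples in $\prod_j\mathbb R^{F_j}$ with sum $\Delta$. It projects onto all head tuples and onto all tail tuples. Let $v^0\in\mathcal V$ carry the $w_i$ at their indices and zeros elsewhere.

**Step 2: open conditions.** For tuples near $v^0$, property (a) holds, the first edge lies in the neighborhood where $N$ is flat, and the tail edges lie in a ball about $x$ that misses $N$.

Consecutive masks share a pixel, so any amount of $\langle\xi,\cdot\rangle$ can be transferred between consecutive steps. Hence some $v^1\in\mathcal V$ has $\langle\xi,v^1_j\rangle=\langle\xi,\Delta\rangle/L$ for all $j$. Moving slightly from $v^0$ toward $v^1$, we find a nonempty open set $\mathcal U\subseteq\mathcal V$ on which the preceding properties hold and all $\langle\xi,v_j\rangle>0$. These polygons are simple, because $\langle\xi,\cdot\rangle$ increases strictly along them.

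**Step 3: generic conditions.** If $\mathcal F_c$ has several masks, take $H_j=\mathbb R^{F_j}$. Choose a $d$-dimensional $E_j\subseteq\mathbb R^{F_j\cap F_{j+1}}$ for $j<L$, and put $E_L=E_{L-1}$. Almost every tuple has $v_j\notin H_{j-1}$ for all $j$, because $|F_1|>d$ and $F_j\not\subseteq F_{j-1}$.

If there is one mask, take $E_j=E_0$ and $H_j=E_0+\mathbb Rv_j$. Since $L\ge3$ and $|F|\ge d+2$, consecutive steps are linearly independent modulo $E_0$ for almost every tuple. In both cases (c) holds, and the first edge meets $N$ only at $x_0$.

Finally, fix $2\le j\le L_0$ and suppose that

$$x_0+v_1+\dots+v_{j-1}+tv_j=y\quad\text{for some }t\in(0,1],\ y\in N.$$

Hold all head coordinates fixed except those of $v_1$ and those of $v_2$ in $F_2\setminus F_1$. The equation determines these $|F_1\cup F_2|\ge d+2$ coordinates as a smooth function of $(t,y)$, which ranges over a set of dimension $d+1$. The bad values thus form a null set. By Fubini's theorem, the bad tuples are null in $\mathcal V$. Almost every tuple in $\mathcal U$ therefore satisfies (a)–(c). ∎

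### A1.2 Growing a tube along the route

Let $B(t)$ be the closed ball of radius $t$ about $0$ in $\mathbb R^d$. Let $[f]$ be the supremum of $\|\partial_w^jf\|$ over unit $w$ and $1\le j\le r$; a subscript restricts the domain. We use two tools.

**Profiles.** Put $a_1=0$ and $\omega_1(y)=y/J$. For $r\ge2$, put $a_r=1$ and $\omega_r(y)=C_r'\big(y/J+(y/J)^{1/r}\big)$. For a suitable $C_r'\ge1$ depending only on $r$, the following holds.

> If $y>0$, $t_->a_r$ and $\ell=t_+-t_->\omega_r(y)$, there is a smooth $\phi:\mathbb R^d\to[0,1]$ with $y[\phi]<J$ that is supported in the interior of $B(t_+)$ and equals $1$ on a neighborhood of $B(t_-)$.

For $r=1$, take a radial function with slope close to $1/\ell$. For $r\ge2$, take $\phi(u)=1-\chi((\|u\|-t_-)/\ell)$ with a $[0,1]$-valued step $\chi$ as in Section 5. On $\|u\|\ge1$, the first $r$ directional derivatives of $\|u\|$ are bounded independently of $d$, since a line and the origin lie in a plane. So $[\phi]\le C_r'\max\{\ell^{-1},\ell^{-r}\}<J/y$.

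**Shrinking maps.** For $0<t<t'$, fix a smooth nondecreasing $\kappa$ that is $0$ on $[0,t]$ and $1$ on $[t',\infty)$. For $0<\eta\le1$, let

$$\psi_\eta^{t,t'}(u)=\big(\eta+(1-\eta)\kappa(\|u\|)\big)u .$$

This diffeomorphism equals $\eta u$ on $B(t)$ and is the identity outside $B(t')$. Its derivatives are bounded uniformly in $\eta$. The chain rule and polarization give, for $T\ge t'$,

$$[f\circ\psi_\eta^{t,t'}]_{B(T)}\le C[f]_{B(T)},\quad\text{with $C$ independent of $\eta$ and $f$.}\tag{3}$$

Precomposing with a diffeomorphism preserves the image, invertibility and the scope condition.

**Proposition A2.** Let $(g,S)$ be a model generating $P$, translated so that $0$ is interior to $S$. Let $x\notin\mathcal X$ and $p\in\partial M_c$, and let $x-p=\sum_iw_i$ be a decomposition. Suppose that

$$R>a_r+\sum_i\omega_r(\|w_i\|).$$

Then for every sufficiently small $h>0$, there is a model $\tilde g$ in $\mathcal M_r(\mathcal F,J)$ with the following properties. Its source variable is the original one divided by $h$. It satisfies $\tilde g(c',s)=g(c',hs)$ on $\mathcal C\times(S/h)$, so it generates $P$. Finally, $\tilde g(c,s^*)=x$ for some $s^*$ with $\operatorname{dist}(s^*,S/h)<R$.

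*Proof.* **Step 1: reduction to a compact domain.** Approximate the gauge of $S$ by a function $\mu$ that is homogeneous of degree one, and smooth and positive off $0$. For small $\epsilon>0$, we can arrange that $S\subset\{\mu<1\}$ and that $K=\{\mu\le1+\epsilon\}$ is so close to $S$ that $x\notin g(\mathcal C\times K)$.

Choose a smooth $\zeta<1+\epsilon$ with bounded derivatives, $\zeta'>0$, and $\zeta(t)=t$ for $t\le1$. Then $\theta(s)=\zeta(\mu(s))s/\mu(s)$ embeds $\mathbb R^d$ in the interior of $K$, is the identity on $\{\mu<1\}$, and has $[\theta]<\infty$. We will modify $g$ on $\mathcal C\times K$ and compose with $\theta$ at the end.

**Step 2: a flat starting disc.** Fix radii

$$a_r+\sum_i\omega_r(\|w_i\|)<t_0<\tau_1<\tau_2<\tau_3<R .$$

Write $p=g(c,a)$ with $a\in\partial S$. By convexity, the open set
$$\{b:\ \|b-a\|<hR,\ \operatorname{dist}(b,S)>h\tau_3\}$$
is nonempty. The finitely many closed sets $\{s:I(c,s)\subseteq F\}$, $F\in\mathcal F_c$, cover $\mathbb R^d$, so their interiors have dense union. Choose $b$ in the open set above with $I(c,\cdot)\subseteq F$ near $b$ for one such $F$. For small $h$, the ball $b+hB(\tau_3)$ lies in $\{\mu<1\}\setminus S$.

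Put $x_0=g(c,b)$. The vector $p-x_0$ lies in $\mathbb R^{V_c}$ and has length $O(h)$. Adding its single-pixel parts to the $w_i$ gives, for small $h$, a decomposition of $x-x_0$ whose total $\omega_r$-cost is below $t_0-a_r$.

From now on use the coordinate $u=(s-b)/h$, and write $f(u)=g(c,b+hu)$. All changes occur in class $c$, inside $B(\tau_3)$. The words *embedding* and *image* refer to the whole map on $\mathcal C\times K$.

We have $[f]_{B(\tau_3)}=O(h)$. Near $0$, the map $f$ takes values in $x_0+\mathbb R^F$. Let $A$ be its Jacobian at $0$, with range $E_0\subseteq\mathbb R^F$. Take a cutoff $\chi_0$ equal to $1$ on $B(\tau_1)$ and supported in the interior of $B(\tau_2)$, and set

$$f^\flat(u)=f(u)+\chi_0(u/\lambda)\big(x_0+Au-f(u)\big).$$

As $\lambda\to0$, this perturbation tends to zero in $C^1$. Embeddings of a compact manifold form a $C^1$-open set [15, Ch. 2, Thm. 1.4]. So for small $\lambda$ we still have an embedding, whose image $N_0$ misses $x$. The changed part stays in $x_0+\mathbb R^F$, so the scope condition persists. Moreover,

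$$f^\flat\circ\psi_\lambda^{\tau_2,\tau_3}(u)=f\circ\psi_\lambda^{\tau_2,\tau_3}(u)+\chi_0(u)\big(x_0+\lambda Au-f(\lambda u)\big).$$

By (3), this map has seminorm $O(h)+O(\lambda^2)$ on $B(\tau_3)$. Define

$$f_{0,\eta}=f^\flat\circ\psi_\lambda^{\tau_2,\tau_3}\circ\psi_\eta^{t_0,\tau_1}.$$

For small $h$ and then small $\lambda$, (3) gives $[f_{0,\eta}]_{B(\tau_3)}\le J$ for all $\eta\in(0,1]$. On $B(t_0)$ this map equals $x_0+\eta A_0u$, where $A_0=\lambda A$.

**Step 3: the induction hypothesis.** Apply Lemma A1 to $N_0$. With $\varepsilon$ small, we can choose radii $t_0>t_1>\dots>t_L>a_r$ such that $t_{j-1}-t_j>\omega_r(\|v_j\|)$. Let $\phi_j$ be the corresponding profiles. Thus $\|v_j\|[\phi_j]<J$, the support of $\phi_j$ is interior to $B(t_{j-1})$, and $\phi_j=1$ on $B(t_j')$ for some $t_j'>t_j$.

For each $j$ we construct maps $f_{j,\eta}$, defined for all sufficiently small $\eta>0$, with three properties.

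- **(I)** The map is an embedding whose image $N_j$ does not depend on $\eta$. It satisfies the scope condition and $[f_{j,\eta}]_{B(\tau_3)}\le J$.
- **(II)** On $B(t_j)$ it equals $x_j+\eta A_ju$, for a fixed linear map $A_j$ with range $E_j$.
- **(III)** $N_j$ meets the remaining polygon $x_j,\dots,x_L$ only at $x_j$.

These hold for $j=0$. Assume them for $j-1$, and abbreviate $A=A_{j-1}$ and $v=v_j$. Note that $v\notin E_{j-1}$, because $E_{j-1}\subseteq H_{j-1}$.

**Step 4: pushing the disc.** Let $G=f_{j-1,\eta}+\phi_jv$. On $B(t_{j-1})$,

$$G(u)=x_{j-1}+\eta Au+\phi_j(u)v .$$

Modulo $\mathbb Rv$ this is an injective affine map, so $G$ is an injective immersion on that ball. Its values there lie in the cylinder $Z_\eta=[x_{j-1},x_j]+\eta AB(t_{j-1})$.

By (I) and (II), there is an open neighborhood $O$ of $x_{j-1}$ in which $N_{j-1}$ lies in $x_{j-1}+E_{j-1}$. By (III), the compact set $N_{j-1}\setminus O$ misses the edge $[x_{j-1},x_j]$. It therefore misses $Z_\eta$ for small $\eta$. Since $v\notin E_{j-1}$, the cylinder then meets $N_{j-1}$ only in its base $f_{j-1,\eta}(B(t_{j-1}))$. Hence $G$ is injective on the whole compact domain, and so is an embedding.

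**Step 5: rotating the disc.** Choose a skew-symmetric matrix $W$ that vanishes on $H_j^\perp$ and satisfies $e^WE_{j-1}=E_j$. This is possible because $SO(H_j)$ acts transitively on the $d$-dimensional subspaces of $H_j$, and its exponential map is onto. Put
$$\sigma=\min_{\|u\|=1}\operatorname{dist}(Au,\mathbb Rv)>0.$$
Take a smooth $\chi_1$ equal to $1$ near $0$ and supported in $[0,\sigma t_j')$. Define

$$Q(y)=\exp\big(\chi_1(\|y\|)W\big)y,\qquad \Theta(y)=x_j+\eta\,Q\big((y-x_j)/\eta\big).$$

The map $Q$ preserves norms and preserves $H_j$. Its inverse is obtained by replacing $W$ with $-W$. Thus $\Theta$ is a diffeomorphism of $\mathbb R^n$ that moves only points within $\eta\sigma t_j'$ of $x_j$.

For small $\eta$, the map $\Theta$ fixes $N_{j-1}$, since $x_j\notin N_{j-1}$. By the definition of $\sigma$, it also fixes $G(u)$ for $t_j'\le\|u\|\le t_{j-1}$. Set

$$f_{j,\eta'}=\Theta\circ G\circ\psi_{\eta'}^{t_j,t_j'} .$$

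This is an embedding whose image does not depend on $\eta'$. It agrees with $f_{j-1,\eta}$ outside a compact subset of the interior of $B(t_{j-1})$. On $B(t_{j-1})$ it equals

$$x_{j-1}+\phi_j(u)v+\eta\,Q\big(A\psi_{\eta'}^{t_j,t_j'}(u)\big).\tag{4}$$

The values in (4) lie in $x_j+H_j\subseteq x_j+\mathbb R^{F_j}$, which gives the scope condition. By (3), the seminorm of (4) is at most $\|v\|[\phi_j]+C\eta$, uniformly in $\eta'$. This is below $J$ for small $\eta$, proving (I). Property (II) holds for small $\eta'$, with $A_j=\eta e^WA$.

For (III), the old image $N_{j-1}$ misses the remaining polygon, because the polygon is simple. The new points lie in $x_j+H_j$, which edge $j+1$ meets only at $x_j$. They also lie within $O(\eta)$ of edge $j$, which has positive distance from edges $j+2,\dots,L$. Fixing a sufficiently small $\eta$ completes the induction.

**Step 6: the final model.** Let $g^\sharp$ be one of the final embeddings of $\mathcal C\times K$, written in the coordinate $s$. Put $\tilde g(c',s)=g^\sharp(c',\theta(hs))$ and $s^*=b/h$. This is an embedding that satisfies the scope condition. On the modified ball, its derivatives are at most $J$ by (I). Elsewhere it equals $g(c',\theta(hs))$, whose derivatives are $O(h)$. It has the required form on $S/h$. Finally, $\tilde g(c,s^*)=x_L=x$ and $\operatorname{dist}(s^*,S/h)<R$. ∎

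## A2 Proof for Theorem 4.2

*Proof of Lemma 4.1.* The sets $Z_F=\{s:I(c,s)\subseteq F\}$ are closed and cover $\mathbb R^d$. If $Z_F$ meets $Z_{F'}$, then $|F\cap F'|\ge d$, because the Jacobian has rank $d$. The unions of the $Z_F$ over different components are therefore disjoint closed sets, finite in number. Since $\mathbb R^d$ is connected, only one of them is nonempty.

The set $M_c$ is the support of $x$ given $c$. If $(g,S)$ and $(\tilde g,\tilde S)$ both generate $P$, then $\tilde g(c,\cdot)^{-1}\circ g(c,\cdot)$ is a homeomorphism from $S$ onto $\tilde S$. It is a local diffeomorphism on the interior of $S$, and the same holds for its inverse on the interior of $\tilde S$. Hence it matches interiors and boundaries. The two models thus have the same $\partial M_c$ and the same tangent spaces at interior points. These tangent spaces determine the sets $I$ there, and hence $\mathcal F_c$. ∎

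*Proof of Theorem 4.2.* Suppose $x=g(c,s)$. Let $a\in\partial S$ be the point of $S$ nearest to $s$, and put $\gamma(t)=g(c,a+t(s-a))$. Each $\gamma'(t)$ is supported in a mask of $\mathcal F_c$. Hence

$$\delta_c(x)\le\int_0^1\|\gamma'(t)\|_c\,dt\le\int_0^1\|\gamma'(t)\|\,dt\le J\operatorname{dist}(s,S).$$

This proves $\rho_c\ge\delta_c/J$. Conversely, if $R>\delta_c(x)/J$, there are a point $p\in\partial M_c$ and a decomposition of $x-p$ with $\sum_i\|w_i\|<JR$. Proposition A2 with $r=1$ gives $\rho_c(x)<R$. The formula for $R_1$ follows from (1).

If $R>R_1$, choose $x\notin\mathcal X$ and $c\ne c'$ with $\delta_c(x),\delta_{c'}(x)<JR$. Apply Proposition A2 once for each class, using the same initial model and the same $h$. This gives the two required models. ∎

*Proof of Corollary 4.3.* (a) The triangle inequality gives $\delta_c(x)+\delta_{c'}(x)\ge D_k$. At the midpoint of a closest pair of boundary points, both terms are at most $D_k/2$. The set $\mathcal X$ is nowhere dense, so points outside it approach this midpoint. Now use Theorem 4.2 and (2).

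(b) Every model generating $P$ maps class $c$ into $\mathcal A_c$, which gives sufficiency. If $x\in(\mathcal A_c\cap\mathcal A_{c'})\setminus\mathcal X$, Proposition A2 makes both $\rho_c(x)$ and $\rho_{c'}(x)$ finite. ∎

## A3 Proof for Theorem 4.4

**Step 1: achievability.** Take $\gamma$ as in Appendix A2, divided by $J$. Put $\rho=\operatorname{dist}(s,S)$ and $v=\gamma(1)-\gamma(0)$. Then $\|\gamma'\|\le\rho$ and $\|\gamma^{(r)}\|\le\rho^r$, and $\gamma'$ has at most $k$ nonzero entries. Integration gives $\|v\|\le\rho$ and $\|v\|_1\le\sqrt k\rho$.

Let $T_i$ be the measure of $\{t\in[0,1]:\gamma_i'(t)\ne0\}$, and let $U_i=\int_0^1(\gamma_i^{(r)})^2$. Then
$$\sum_iT_i\le k,\qquad \sum_iU_i\le\rho^{2r}.$$
At most $k$ pixels have $T_i=1$. By Hölder's inequality, they contribute at most $k^{1-1/(2r)}\rho^{1/r}$ to $\sum_i|v_i|^{1/r}$.

Suppose $T_i<1$. Let $Z\subseteq[0,1]$ be the set of accumulation points of the zeros of $\gamma_i'$. It is closed and nonempty, and it omits only countably many zeros. By Taylor's theorem, $\gamma_i'$ and all its derivatives vanish on $Z$. The components $Y$ of $[0,1]\setminus Z$ are intervals of total length $T_i$, and each has an endpoint in $Z$.

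If $f$ vanishes at an endpoint of $Y$, then $\int_Y|f|\le|Y|\int_Y|f'|$. Applying this $r-1$ times and then using Cauchy–Schwarz gives

$$|v_i|\le\sum_Y\int_Y|\gamma_i'|\le T_i^{r-1}\int_{[0,1]\setminus Z}|\gamma_i^{(r)}|\le T_i^{r-1/2}U_i^{1/2}.$$

Hölder's inequality now yields

$$\sum_{i:\,T_i<1}|v_i|^{1/r}\le\Big(\sum_iT_i\Big)^{1-\frac1{2r}}\Big(\sum_iU_i\Big)^{\frac1{2r}}\le k^{1-\frac1{2r}}\rho .$$

Altogether, $\Phi(v)\le3\rho+\rho^{1/r}\le1+4\rho$. If the nearest-boundary rule errs, then $\Phi((x-q)/J)\le1+4\rho$ for a boundary point $q$ of another class. Subadditivity gives $\Phi^*\le2+8\rho$. The rule is therefore correct up to $(\Phi^*-2)/8$.

**Step 2: impossibility.** Let $p\in\partial M_c$ and $q\in\partial M_{c'}$ attain $\Phi^*$. Since $\Phi(v/2)<\Phi(v)$ for $v\ne0$, there is an $x\notin\mathcal X$ near their midpoint such that $\Phi((x-p)/J)$ and $\Phi((x-q)/J)$ are both at most $\Phi^*$.

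Sort the entries of $v=(x-p)/J$ by decreasing magnitude and split them into consecutive blocks $z_1,z_2,\dots$ of size $k$, the last possibly smaller, as in [12]. For $j\ge2$, no entry of $z_j$ exceeds any entry of the preceding block in magnitude. So, for $0<\nu\le1$,

$$\|z_j\|^\nu\le k^{\nu/2-1}\sum_{i\in\text{block }j-1}|v_i|^\nu .$$

Sum over $j$ for $\nu=1$ and $\nu=1/r$, and use $\|z_1\|^{1/r}\le1+\|v\|$. This gives

$$\sum_j\big(\|z_j\|+\|z_j\|^{1/r}\big)\le1+2\Phi(v)\le1+2\Phi^*.$$

Proposition A2 with $w_j=Jz_j$ yields $\rho_c(x)\le C_r(1+\Phi^*)$. The same argument applies to $c'$, and (1) completes the proof. ∎

## A4 Proof for Theorem 4.5

(a) Put $\Lambda=\sqrt{n/k}$ and $t=1/(1+\sqrt\Lambda)$. The claimed radius at scope $l$ is $tD_l/J$. It suffices to show that no target is explained within these radii by two different classes.

Suppose that $x$ is explained by $c$ at scope $l$ and by $c'\ne c$ at scope $l'\ge l$. Theorem 4.2 gives $p\in\partial M_c$ and $q\in\partial M_{c'}$ such that $u=x-p$, $v=q-x$ and $\Delta=u+v$ satisfy

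$$\|u\|_{(l)}<tD_l\le t\|\Delta\|_{(l)},\qquad \|v\|_{(l')}<tD_{l'}\le t\|\Delta\|_{(l')}.$$

By monotonicity and (2), $\|\cdot\|_{(l')}\le\|\cdot\|_{(l)}\le\Lambda\|\cdot\|_{(l')}$. Therefore

$$(1-t)\|\Delta\|_{(l)}<\|v\|_{(l)}<\Lambda t\|\Delta\|_{(l')},\qquad (1-t)\|\Delta\|_{(l')}<\|u\|_{(l')}<t\|\Delta\|_{(l)}.$$

Multiplying gives $(1-t)^2<\Lambda t^2$. This contradicts the choice of $t$, for which the two sides are equal.

(b) Choose $\lambda$ with $2\sqrt{k/m}/\alpha<\lambda<\beta/2$. Let $u$ be the unit vector of pixel $d+1$. Let $v$ have length $\lambda$, spread evenly over the last $m$ pixels. Take the source generated by

$$g(c,s)=(Js,0)+c(u+v),\qquad c\in\{0,1\},\quad s\text{ uniform on }B(1).$$

Then $D_n\ge1$, and (2) gives $D_k\ge\lambda\sqrt{m/k}$. For $p\in\partial M_0$, the target $x=p+u$ lies outside $\mathcal X$, and $x+v\in\partial M_1$. By Theorem 4.2,

$$\rho_0(x)\le\frac1J<\alpha R(k)\ \text{ at scope }k,\qquad \rho_1(x)\le\frac\lambda J<\beta R(n)\ \text{ at scope }n .$$

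A rule with both guarantees would have to assign both classes to $x$. ∎
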